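# Counting Stable Cohorts in PhD Markets with Arbitrary Preferences and Shuffled Students

Claude

*Autonomous unpublished manuscript*

## Abstract

In a PhD market, every admitted student needs an advisor and a co-advisor, and different stable matchings may admit different sets of students (cohorts). We ask how many stable cohorts there are, and how many students belong to at least one. We study shuffled markets: preferences are strict and otherwise arbitrary, but the names of the $m$ students are permuted uniformly at random in the advisor–student market. With complete lists and $n\le m$ professors on each side, we show that the number of students admitted by some stable matching has a law that does not depend on the preferences. It is $n$ plus a sum of independent Bernoulli variables with means $n/(n+1),\dots,n/m$. We then allow incomplete lists and any numbers of professors. The expected number of stable cohorts equals one plus the expected number of students whom the PhD algorithm rejects but another stable matching admits. It is at most $1+\max_j j(H_m-H_j)\le 1+m/e$, where $H_j$ is the harmonic number, and the first bound is attained for every $m$. Without shuffling there can be $2^{m/2}$ stable cohorts. Finally, we extend the results to quotas for professors and to multi-sided markets.

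## 1 Introduction

The first thing an applicant wants to know from a matching market is whether she gets a place. In a two-sided market with strict preferences, stability settles this question, because all stable matchings match the same persons [McVitie and Wilson, 1970]. The designer's choice among stable matchings only affects who is paired with whom.

Mordig et al. [2021] study PhD markets, in which a student is matched to an advisor and a co-advisor or not at all. They prove that all variants of their PhD algorithm, obtained by changing its two-sided subroutines, admit the same students. Stability alone does not force this. With one advisor and one co-advisor who rank the students in opposite orders, admitting any single student is stable. So how much of the admission decision does stability leave open?

Call the set of students matched by a stable matching a *stable cohort*. Let $N$ be the number of stable cohorts and $Z$ their union. All stable cohorts have the same size $r$. We take two arbitrary two-sided markets with strict preferences, one for advisors and one for co-advisors, and identify their $m$ students by a uniformly random bijection. Inside each market, preferences may be correlated in any way. Writing $H_j=1+\frac12+\dots+\frac1j$, we prove three results for these *shuffled* markets.

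- **An exact law (Theorem 7).** With complete lists, $n$ advisors and $n$ co-advisors, where $1\le n\le m$, the number $|Z|$ is distributed as $n+\sum_{k=n+1}^m\xi_k$ for independent $\xi_k\sim\mathrm{Bernoulli}(n/k)$.
- **An identity (Theorem 8).** For any lists and any numbers of professors, $\mathbb EN=1+\mathbb E(|Z|-r)$. In the setting of the first result, this gives $\mathbb EN=1+n(H_m-H_n)$.
- **A sharp bound (Theorem 11).** For any lists and any numbers of professors, $\mathbb EN\le 1+\max_{1\le j\le m}j(H_m-H_j)\le 1+m/e$. Complete lists with the best choice of $n$ attain the first bound.

For example, take a large shuffled market with complete lists, equally many advisors and co-advisors, and two applicants per place. Whatever the preferences, about 85% of the applicants are admitted by some stable matching, and about 25% by all of them.

Counting stable outcomes is a classical topic in two-sided markets. In the worst case, a marriage market with $p$ stable pairs has at most $2^{p/4}$ stable matchings, and this is attained [Xu, 2026]. With $n$ persons per side and independent uniform lists, the expected numbers of stable matchings and stable pairs are asymptotic to $e^{-1}n\ln n$ and $n\ln n$ [Pittel, 1989, 1992; Knuth et al., 1990]. One extra person removes most of this multiplicity [Ashlagi et al., 2017]. Closest to our model, Gimbert et al. [2019] let one side be arbitrary and draw the other side's lists from a common popularity distribution. They bound the expected number of stable pairs by $n(1+\ln n)$. These results give asymptotics or bounds, and they randomize individual lists. Ours are exact at every size and use a single random permutation.

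PhD markets are special supply chain networks, for which existence and lattice structure are known [Ostrovsky, 2008; Hatfield and Kominers, 2012; Fleiner, 2014]. Pittel [2019] studies random multi-sided markets with cyclic preferences, which is a different model. We know of no earlier distributional result on how the set of matched intermediaries varies between stable outcomes.

Several of our tools come from earlier work. Rotations are due to Irving and Leather [1986]. Inclusion–exclusion over rotations was used by Mauras [2020], following Mertens [2015], and records were used to count stable partners by Knuth et al. [1990]. Our main new step is that, after shuffling, every term of the inclusion–exclusion that replaces two or more students cancels. Theorem 7 resembles the equivalence of random endowments and random serial dictatorship in house allocation [Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998]. The formula for $\mathbb EN$ under complete lists can also be derived from known counts of bases by their number of violated constraints [Clarkson, 1993; Gärtner and Welzl, 2001].

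## 2 Two-sided matching markets

This section collects the standard facts that we need. Preferences are strict throughout. We write $X+t$ for $X\cup\{t\}$ and $X-x$ for $X\setminus\{x\}$.

A *two-sided market* is a bipartite graph on men and women, whose edges are the mutually acceptable pairs and in which everyone ranks their incident edges. We allow parallel edges. An edge outside a matching *blocks* it if each endpoint is unmatched or prefers that edge to its own. A matching without blocking edges is *stable*, and one always exists [Gale and Shapley, 1962; Fleiner, 2003].

A *selection rule* on a finite set $S$ assigns to each $T\subseteq S$ a subset $f(T)\subseteq T$ such that, for all $U\subseteq T$,

$$f(T)\cap U\subseteq f(U)\quad\text{(substitutability)},\qquad |f(U)|\le|f(T)|\quad\text{(size monotonicity)}.$$

The rule has *capacity* $n$ if $|f(T)|=\min(n,|T|)$ for all $T$. A whole market acts as one such rule. This is a form of results of McVitie and Wilson [1970] and Gale and Sotomayor [1985].

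**Proposition 1.** *Let $S$ be a set of women in a two-sided market. For $T\subseteq S$, delete $S\setminus T$ and let $f(T)$ be the members of $T$ matched by a stable matching. Then $f(T)$ does not depend on the matching, and $f$ is a selection rule.*

A set $X$ is *$f$-feasible* if $f(X)=X$. For such a set, the outsiders *wanted* by $f$ are

$$W_f(X)=\{t\in S\setminus X: t\in f(X+t)\}.$$

**Lemma 2.** *Let $f$ be a selection rule and let $X$ be $f$-feasible.*

1. *If $f(T)\subseteq U\subseteq T$, then $f(U)=f(T)$. In particular, $f(T)$ is $f$-feasible.*
2. *$f(T\cup U)=f(f(T)\cup U)$ for all $T,U$.*
3. *For $T\supseteq X$, we have $f(T)=X$ if and only if $T\cap W_f(X)=\emptyset$.*
4. *If $f(X\cup Y)=Y$, then $Y\setminus X\subseteq W_f(X)$ and $W_f(Y)\subseteq W_f(X)\setminus Y$.*

Both proofs are in Appendix A.

## 3 Three-sided matching markets

We first describe stable cohorts by two selection rules, and then count them.

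A *PhD market* has advisors $A$, a set $S$ of $m\ge1$ students, and co-advisors $C$. It is given by two-sided markets $(A,S)$ and $(S,C)$, without parallel edges, with preferences $P_{AS}$ and $P_{SC}$. Lists are *complete* if all pairs in both markets are mutually acceptable. A matching $\mu$ is a set of disjoint triples $(a,s,c)$ in which $(a,s)$ and $(s,c)$ are mutually acceptable. It induces two-sided matchings $\mu_{AS}$ and $\mu_{SC}$. As in Mordig et al. [2021], $\mu$ is *stable* if

- no matched student is in a blocking pair of $\mu_{AS}$ or of $\mu_{SC}$, and
- no unmatched student is in both a blocking pair of $\mu_{AS}$ and a blocking pair of $\mu_{SC}$.

Let $f$ and $g$ be the selection rules on $S$ given by the markets $(A,S)$ and $(S,C)$. With complete lists, they have capacities $|A|$ and $|C|$.

**Proposition 3.** *A set $X$ is a stable cohort if and only if it is feasible for both $f$ and $g$, and $W_f(X)\cap W_g(X)=\emptyset$.*

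*Proof.* Let $\mu$ be stable with cohort $X$. Then $\mu_{AS}$ and $\mu_{SC}$ are stable on $(A,X)$ and $(X,C)$, so $f(X)=g(X)=X$. Each $t\notin X$ is in no blocking pair of one of the two matchings, say $\mu_{AS}$. This matching is then stable on $(A,X+t)$, so $t\notin W_f(X)$.

Conversely, the sets $T_1=S\setminus W_f(X)$ and $T_2=S\setminus W_g(X)$ cover $S$, and $f(T_1)=g(T_2)=X$ by Lemma 2(3). Stable matchings of $(A,T_1)$ and $(T_2,C)$ therefore combine into a stable matching with cohort $X$. ∎

We use this condition to define stable cohorts for any pair of selection rules, and our proofs work in that generality. For a $g$-feasible $X$, put $V(X)=W_g(X)$ and $\overline X=X\cup V(X)$. These sets depend on $g$ only. By Lemma 2(3),

$$X\text{ is a stable cohort}\iff g(X)=X\ \text{ and }\ f(\overline X)=X.\tag{1}$$

A random PhD market is *shuffled* if, conditionally on $P_{SC}$, the law of $P_{AS}$ is invariant under renaming the students. One example is a fixed market whose students are renamed uniformly at random in $P_{AS}$. Another has independent uniform lists in $P_{AS}$ and any fixed $P_{SC}$. We always condition on $P_{SC}$. Thus $g$ is fixed, and for every permutation $\pi$ of $S$, the rule $f$ has the same law as $T\mapsto\pi f(\pi^{-1}T)$.

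Without shuffling, $N$ can be exponential even with complete lists. Take students $s_i,s_i'$ for $i=1,\dots,n$, both of whom rank $a_i$ and $c_i$ first. Let the list of $a_i$ start with $s_i,s_i'$, and that of $c_i$ with $s_i',s_i$. Every choice of one student from each pair is a stable cohort, so $N\ge2^{m/2}$.

### 3.1 Rotations and cancellation

In terms of the two rules, the PhD algorithm starts from $T=S$. It repeatedly deletes $f(T)\setminus g(f(T))$ from $T$ until this set is empty, and then admits $f(T)$.

The next two lemmas are versions of the known lattice and rotation theory for substitutable choice [Alkan, 2002; Fleiner, 2003; Faenza and Zhang, 2020]. Appendix A proves them in the form we need. For stable cohorts, write $X\preceq Y$ if $\overline Y\subseteq\overline X$. This is a partial order by (1).

**Lemma 4.** *Let $X$ and $Y$ be stable cohorts.*

1. *$X\preceq Y$ if and only if $g(X\cup Y)=Y$.*
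2. *$|X|=|Y|$, and some stable cohort $J\succeq X,Y$ contains $X\cap Y$.*

*Moreover, the PhD algorithm returns a stable cohort, which is the least one under $\preceq$.*

Let $X$ be $g$-feasible and $t\in V(X)$. Then $g(X+t)$ is either $X+t$, or $X+t-x$ for some $x\in X$. In the second case, define $\mathrm{out}(t)=x$. This is the student whom the co-advisors drop to make room for $t$.

If $X$ is stable and $x\in X$, then $f(\overline X-x)$ is either $X-x$, or $X-x+t$ for some $t\in V(X)$. In the second case, define $\mathrm{in}(x)=t$. This is the student with whom the advisors replace $x$.

Both partial maps depend on $X$. A *rotation at $X$* is the vertex set of a cycle of $\mathrm{out}\circ\mathrm{in}$, where fixed points count as cycles. Distinct rotations at $X$ are disjoint. For a union $D$ of rotations, put $X^D=(X\setminus D)\cup\mathrm{in}(D)$. Let $Z(X)$ be the union of all stable cohorts $Y\succeq X$.

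**Lemma 5.** *Let $X$ be a stable cohort and $D$ a union of rotations at $X$.*

1. *$X^D$ is a stable cohort, $X\preceq X^D$, and $V(X^D)\subseteq V(X)\setminus\mathrm{in}(D)$.*
2. *If $Y\succ X$ is stable, then some rotation $D'$ at $X$ is disjoint from $Y$ and satisfies $X^{D'}\preceq Y$.*
3. *$Z(X)=X\cup Z(X^D)$.*

We now bring in the randomness. Fix a $g$-feasible $X$. Call $E\subseteq V(X)$ *eligible* if $\mathrm{out}$ is defined and injective on $E$. This depends on $g$ only. For eligible $E$ and a bijection $\varphi:\mathrm{out}(E)\to E$, define the event

$$B_{X,\varphi}=\{X\text{ is stable, and }\mathrm{in}(x)=\varphi(x)\text{ for all }x\in\mathrm{out}(E)\}.$$

Let $c(\varphi)$ be the number of cycles of the permutation $\mathrm{out}\circ\varphi$. When $X$ is stable, sets of rotations at $X$ correspond bijectively to pairs $(E,\varphi)$ for which $B_{X,\varphi}$ occurs. The number of rotations in the set is $c(\varphi)$.

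**Lemma 6.** *Suppose that the law of $f$ is invariant under permutations of $V(X)$. If $E$ is eligible and $|E|\ge2$, then*

$$\sum_{\varphi:\,\mathrm{out}(E)\to E}(-1)^{c(\varphi)}\,\mathbb P(B_{X,\varphi})=0.$$

*Proof.* Let $\tau$ transpose two members of $E$. It fixes $X$ pointwise and preserves $\overline X$. Applying $\tau$ to $f$ therefore preserves the stability of $X$, by (1), and replaces $\mathrm{in}$ by $\tau\circ\mathrm{in}$. Hence $\mathbb P(B_{X,\varphi})=\mathbb P(B_{X,\tau\varphi})$. The permutations $\mathrm{out}\circ\varphi$ and $\mathrm{out}\circ\tau\varphi$ differ by a transposition, so their numbers of cycles have opposite parity. The terms cancel in pairs. ∎

### 3.2 Complete preferences

Suppose that lists are complete. If $|A|<|C|$, every stable cohort $X$ has $|X|<|C|$. Then $\overline X=S$, and $X=f(S)$ is the only stable cohort. The case $|A|>|C|$ is symmetric. If both sides have at least $m$ professors, everyone is admitted. The remaining case is $|A|=|C|<m$, which arises for instance when the same faculty fills both roles.

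Let $s_1,\dots,s_m$ be a uniformly random ordering of $S$. Call $s_k$ a *record* if $s_k\in g(\{s_1,\dots,s_k\})$. Thus the students apply to the co-advisors one by one, and the records are those who hold a place just after they arrive. The advisors play no part in this process.

**Theorem 7.** *Consider a shuffled PhD market with complete lists and $|A|=|C|=n$, where $1\le n\le m$. Then $Z$ has the same law as the set of records. In particular,*

$$|Z|\ \overset{d}{=}\ n+\sum_{k=n+1}^m\xi_k,$$

*where the $\xi_k\sim\mathrm{Bernoulli}(n/k)$ are independent.*

*Proof.* Every $n$-set is $g$-feasible. Consider the random walk on $n$-sets that moves from $X$ to $g(X+t)$, with $t$ uniform in $V(X)$, and stops when $V(X)=\emptyset$. It does stop, because $V$ shrinks at each step by Lemma 2(4). Let $Z'(X)$ be the union of the sets visited from $X$, including $X$.

*Claim.* Let $X$ be an $n$-set and $f$ a random rule of capacity $n$. Suppose that $X$ is almost surely stable and that the law of $f$ is invariant under permutations of $V(X)$. Then $Z(X)$ has the law of $Z'(X)$.

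We use induction on $|V(X)|$. If $V(X)=\emptyset$, both sets equal $X$. Otherwise $\mathrm{in}$ and $\mathrm{out}$ are defined everywhere, since both rules have capacity $n$. There is then at least one rotation at $X$. Inclusion–exclusion over the nonempty sets of rotations gives

$$1=\sum_{E\ne\emptyset}\ \sum_\varphi(-1)^{c(\varphi)+1}\,\mathbf 1[B_{X,\varphi}],\tag{2}$$

where $E$ runs over eligible sets.

Fix a real function $h$ on subsets of $S$. Put

$$X_E=(X\setminus\mathrm{out}(E))\cup E,\qquad \psi(E)=\mathbb E\,h(X\cup Z'(X_E)).$$

Consider an event $B_{X,\varphi}$ in (2) of positive probability. On this event, Lemma 5 shows that $X_E$ is stable, that $Z(X)=X\cup Z(X_E)$, and that $V(X_E)\subseteq V(X)\setminus E$. Permutations of $V(X_E)$ therefore fix $X\cup E$ pointwise and preserve $\overline X$, so they preserve $B_{X,\varphi}$. Hence the induction hypothesis applies to $X_E$ and the conditional law of $f$. It gives

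$$\mathbb E\bigl[h(Z(X))\mid B_{X,\varphi}\bigr]=\psi(E),$$

which does not depend on $\varphi$.

Multiply (2) by $h(Z(X))$ and take expectations. By Lemma 6, only the sets $E=\{t\}$ remain. For each fixed $x\in X$, invariance makes $\mathrm{in}(x)$ uniform in $V(X)$. Therefore

$$\mathbb E\,h(Z(X))=\sum_{t\in V(X)}\psi(\{t\})\,\mathbb P\bigl(\mathrm{in}(\mathrm{out}(t))=t\bigr)=\frac1{|V(X)|}\sum_{t\in V(X)}\psi(\{t\})=\mathbb E\,h(Z'(X)).$$

This proves the claim.

The PhD algorithm stops at once with $X_0=f(S)$, so $Z=Z(X_0)$ by Lemma 4. The set $X_0$ is a uniform $n$-set. Given $X_0=X$, the law of $f$ is invariant under permutations of $S\setminus X$. By the claim, $Z$ is distributed as $Z'(X)$ for a uniform $n$-set $X$.

Now put $Y_k=g(\{s_1,\dots,s_k\})$. The set $Y_n$ is a uniform $n$-set, and $Y_{k+1}=g(Y_k+s_{k+1})$ by Lemma 2(2). By Lemma 2(3), no member of $V(Y_k)$ has arrived by time $k$, and the next change occurs when the first of them arrives. That student is uniform in $V(Y_k)$. So the distinct sets among $Y_n,\dots,Y_m$ follow the walk above. By substitutability, their union is the set of records.

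Finally, as for ordinary records [Rényi, 1962], reveal the ordering backwards. Given $s_{k+1},\dots,s_m$, we know which of them are records, and $s_k$ is uniform among the other $k$ students. It is a record with probability $\min(n,k)/k$. The record indicators are thus independent with the stated means. ∎

If $m\to\infty$ and $n/m\to\alpha\in(0,1)$, it follows that $|Z|$ is asymptotically normal, with

$$\frac{\mathbb E|Z|}{m}\to\alpha\Bigl(1+\ln\frac1\alpha\Bigr),\qquad \frac{\operatorname{Var}|Z|}{m}\to\alpha\Bigl(\ln\frac1\alpha-1+\alpha\Bigr).$$

### 3.3 Incomplete preferences

We now allow any lists and any numbers of professors. Let $F_k$ be the number of $k$-sets of students contained in some stable cohort. Thus $F_0=1$, $F_1=|Z|$ and $F_r=N$.

If the stable cohorts formed a chain in which each step brought in one new student, every step would create $\binom{r-1}{k-1}$ new $k$-sets. The lattice need not look like this, but on average the count is the same.

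**Theorem 8.** *In every shuffled PhD market, for $1\le k\le j$ with $\mathbb P(r=j)>0$,*

$$\mathbb E[F_k\mid r=j]=\binom jk+\binom{j-1}{k-1}\bigl(\mathbb E[N\mid r=j]-1\bigr).$$

*In particular, $\mathbb EN=1+\mathbb E(|Z|-r)$.*

*Proof.* Suppose that $R\subseteq S$ lies in some stable cohort. By Lemma 4(2), the stable cohorts containing $R$ have a greatest member $Y$. By Lemma 5(1), no rotation at $Y$ is disjoint from $R$. By Lemma 5(2), every other stable cohort containing $R$ has a rotation disjoint from $R$. Inclusion–exclusion over these rotations gives, for every $R\subseteq S$,

$$\mathbf 1[R\text{ lies in a stable cohort}]=\sum_{X\supseteq R}\ \sum_{E:\ \mathrm{out}(E)\cap R=\emptyset}\ \sum_\varphi(-1)^{c(\varphi)}\,\mathbf 1[B_{X,\varphi}].$$

Here $X$ is $g$-feasible and $E$ is eligible, possibly empty.

Multiplying by $\mathbf 1[r=j]$ restricts the sum to $|X|=j$. Take expectations and sum over all $R$ of size $k$. By Lemma 6, the terms with $|E|\ge2$ vanish. Let $L$ count the pairs of a stable cohort and a one-element rotation at it. We obtain, for $0\le k\le j$,

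$$\mathbb E[F_k\mid r=j]=\binom jk\mathbb E[N\mid r=j]-\binom{j-1}{k}\mathbb E[L\mid r=j].$$

The case $k=0$ gives $\mathbb E[L\mid r=j]=\mathbb E[N\mid r=j]-1$. Substituting this proves the formula. For the last statement, take $k=1$ and average over $j$. When $r=0$, we have $N=1$ and $Z=\emptyset$. ∎

**Corollary 9.** *Under the assumptions of Theorem 7,*

$$\mathbb EN=1+n(H_m-H_n),\qquad \mathbb EF_k=\binom nk\bigl(1+k(H_m-H_n)\bigr)\quad(0\le k\le n).$$

*The number of students admitted by every stable matching is hypergeometric with mean $n^2/m$.*

*Proof.* The formulas follow from Theorems 7 and 8. Both $f(S)$ and $g(S)$ are stable cohorts. A student in their intersection lies in every stable cohort $X$, since she would otherwise lie in $W_f(X)\cap W_g(X)$. So the students always admitted are $f(S)\cap g(S)$, where $g(S)$ is fixed and $f(S)$ is a uniform $n$-set. ∎

Incomplete lists can split a market into parts whose numbers of cohorts multiply. We show next that, after shuffling, they nevertheless cannot beat the best complete market. For $0\le j\le k$, put

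$$w(j,k)=\binom kj^{-1}\,\#\{X: g(X)=X,\ |X|=j,\ |\overline X|=k\}.$$

**Lemma 10.** *For every selection rule $g$, there are numbers $u(j,k)\in[0,1]$, for $0\le j\le k$, that are nonincreasing in $j$ and in $k$, and satisfy $w(0,0)+u(0,0)=1$ and*

$$w(j,k)+u(j,k)=\frac jk\,u(j-1,k-1)+\Bigl(1-\frac jk\Bigr)u(j,k-1)\qquad(k\ge1).\tag{3}$$

*Terms with coefficient zero are omitted.*

Intuitively, the co-advisors make offers one at a time, and the replies come from an urn with $j$ acceptances and $k-j$ refusals. Then $u(j,k)$ is the probability that they still have an offer to make when the urn is empty. The proof is in Appendix A.

**Theorem 11.** *In every shuffled PhD market with $m$ students,*

$$\mathbb EN-1=\mathbb E(|Z|-r)\le\max_{1\le j\le m}j(H_m-H_j)\le\frac me.$$

*The first inequality is an equality when lists are complete and $|A|=|C|$ is a maximizing $j$.*

*Proof.* Fix an ordering of $S$, and let $\rho_k$ be the number of students that $f$ selects from the first $k$. Then $\rho_0=0$, and $\rho_k-\rho_{k-1}\in\{0,1\}$ by size monotonicity and substitutability. If $|X|=j$ and $|\overline X|=k$, invariance gives $\mathbb P(f(\overline X)=X)=\mathbb P(\rho_k=j)/\binom kj$. By (1),

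$$\mathbb EN=\mathbb E\sum_{k=0}^m w(\rho_k,k).$$

We bound this sum for each fixed sequence $\rho$. Write $u_k=u(\rho_k,k)$, and consider a step $k\ge1$ with $\rho_k=j$.

If $\rho_{k-1}=j-1$, then (3) and monotonicity in $j$ give $w(j,k)\le u_{k-1}-u_k$. The same holds if $j=0$. In the remaining case $\rho_{k-1}=j\ge1$, we call the step *flat*. Then (3) reads

$$w(j,k)=u_{k-1}-u_k+\frac jk\,|I_k|,\qquad I_k=\bigl(u(j,k-1),\,u(j-1,k-1)\bigr],$$

where $|I_k|$ is the length of the interval. The differences telescope, and so

$$\sum_{k=0}^m w(\rho_k,k)\le1+\int_0^1\sum_{k\text{ flat}}\frac{\rho_k}{k}\,\mathbf 1[\theta\in I_k]\,d\theta.$$

Take flat steps $k<k'$ with $j=\rho_k<\rho_{k'}=j'$. Monotonicity gives

$$u(j'-1,k'-1)\le u(j,k'-1)\le u(j,k-1),$$

so $I_k$ and $I_{k'}$ are disjoint. For a fixed $\theta$, all contributing steps therefore have the same value $\rho_k=j$, and they satisfy $j<k\le m$. The integrand is at most $j(H_m-H_j)\le j\ln(m/j)\le m/e$. The two equalities come from Theorem 8 and Corollary 9. ∎

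**Running time.** The rotations at a cohort can be found with $O(m)$ calls to the Gale–Shapley algorithm. By Lemmas 4 and 5, a graph search that starts from the output of the PhD algorithm and applies one rotation at a time visits exactly the stable cohorts. In a shuffled market, it lists them all with $O(m^2)$ calls in expectation. A programme can thus optimize any polynomial-time computable function of the admitted set, subject to stability, in expected polynomial time.

**Random two-sided markets.** Give each man and each woman any number of ranked half-edges, with $m$ in total on each side. Pair the two sides' half-edges uniformly at random, keeping parallel edges. This is a shuffled PhD market in which each student is an edge, with one acceptable advisor and one acceptable co-advisor. Its stable cohorts are the stable matchings of the multigraph. Hence, for all degree sequences,

$$\mathbb E[\#\text{stable matchings}]-1=\mathbb E[\#\text{stable edges}]-\mathbb E[\text{size of a stable matching}]\le m/e.$$

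The asymptotics quoted in the introduction show that this identity fails on the complete simple bipartite graph with uniform lists.

**Quotas for professors.** Suppose that professors have several seats and rank individual students, while each student needs one seat on each side. Replacing professors by their seats preserves two-sided stability [Roth and Sotomayor, 1990]. So $f$ and $g$ are still selection rules, and Proposition 3 is unchanged. All results hold with $|A|$ and $|C|$ read as total numbers of seats.

## 4 Multi-sided markets

We extend the results to the multi-sided markets of Mordig et al. [2021]. There are sides $S_1,\dots,S_\ell$, and a two-sided market with preferences $P_j$ on each $(S_j,S_{j+1})$. A matching is a set of disjoint tuples in $S_1\times\dots\times S_\ell$ whose consecutive members are mutually acceptable.

**Definition 12.** A matching $\mu$ is *stable* if there is no tuple outside $\mu$ in which every consecutive pair either belongs to, or blocks, the two-sided matching induced by $\mu$.

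Fix a side $S_i$ with $1<i<\ell$, and let $m=|S_i|$. A stable cohort is now the set of members of $S_i$ matched by a stable matching. In a supply chain, it is the set of active firms in one tier. The market is *shuffled at $i$* if, conditionally on $P_i,\dots,P_{\ell-1}$, the law of $(P_1,\dots,P_{i-1})$ is invariant under renaming $S_i$.

**Theorem 13.** *In a market shuffled at $i$, the identities of Theorem 8 and the bounds of Theorem 11 hold for the stable cohorts of $S_i$. If moreover all lists are complete and*

$$\min_{j<i}|S_j|=\min_{j>i}|S_j|=n,\qquad 1\le n\le m,$$

*then $|Z|$ has the law given in Theorem 7, and the conclusions of Corollary 9 hold.*

Appendix B proves this by showing that the sides before $S_i$ act as one selection rule, and the sides after it as another.

## 5 Numerical example

We evaluate the formulas for a shuffled market with 620 students, 350 advisors, 350 co-advisors and complete lists. Every stable matching admits 350 students. On average, 549.9 students are admitted by some stable matching, with standard deviation 6.9, and 197.6 are admitted by all. The expected number of stable cohorts is 200.9. Adding one co-advisor reduces it to 1.

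With 620 students, no shuffled market has more than 230 stable cohorts on average, whatever its lists and numbers of professors. Our results do not cover the synthetic data of Mordig et al. [2021], in which a student's research fields affect both two-sided markets.

## 6 Conclusion

We have measured how much of the admission decision stability leaves open in shuffled PhD markets. With complete lists and equally many advisors and co-advisors, the students who can be admitted are distributed as the records of a random ordering. For arbitrary lists, the expected number of stable cohorts is at most $1+m/e$, and its exact maximum is attained by complete lists.

The law of $N$, unlike its mean, depends on the preferences even when lists are complete. If all advisors share one list, then $\mathrm{in}$ is constant, the stable cohorts form a chain of single exchanges, and $N\le m-n+1$. Shuffling the example in Section 3 instead gives $N\ge2^n$ with positive probability, where $m=2n$. We leave open how large the variance of $N$ can be. It would also be interesting to know how the results change when a student's standing with advisors is positively correlated with her standing with co-advisors.

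## References

A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 66, 1998.

A. Alkan. A class of multipartner matching markets with a strong lattice structure. *Economic Theory*, 19, 2002.

I. Ashlagi, Y. Kanoria, and J. Leshno. Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 125, 2017.

K. Clarkson. A bound on local minima of arrangements that generalizes the upper bound theorem. *Discrete & Computational Geometry*, 10, 1993.

Y. Faenza and X. Zhang. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763, 2020.

T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research*, 28, 2003.

T. Fleiner. On stable matchings and flows. *Algorithms*, 7, 2014.

D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 1962.

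D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics*, 11, 1985.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

H. Gimbert, C. Mathieu, and S. Mauras. Two-sided matching markets with correlated random preferences. arXiv:1904.03890, 2019.

J. Hatfield and S. Kominers. Matching in networks with bilateral contracts. *American Economic Journal: Microeconomics*, 4, 2012.

R. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 15, 1986.

D. Knuth. An exact analysis of stable allocation. *Journal of Algorithms*, 20, 1996.

D. Knuth, R. Motwani, and B. Pittel. Stable husbands. *Random Structures & Algorithms*, 1, 1990.

S. Mauras. Two-sided random matching markets: Ex-ante equivalence of the deferred acceptance procedures. *EC*, 2020. arXiv:2005.08584.

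D. McVitie and L. Wilson. Stable marriage assignment for unequal sets. *BIT*, 10, 1970.

S. Mertens. Small random instances of the stable roommates problem. arXiv:1502.06635, 2015.

M. Mordig, R. Della Vecchia, N. Cesa-Bianchi, and B. Schölkopf. Finding stable matchings in PhD markets with consistent preferences and cooperative partners. arXiv:2102.11834, 2021.

M. Ostrovsky. Stability in supply chain networks. *American Economic Review*, 98, 2008.

B. Pittel. The average number of stable matchings. *SIAM Journal on Discrete Mathematics*, 2, 1989.

B. Pittel. On likely solutions of a stable marriage problem. *Annals of Applied Probability*, 2, 1992.

B. Pittel. On random stable matchings: Cyclic matchings with strict preferences and two-side matchings with partially ordered preferences. arXiv:1911.07425, 2019.

A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont*, 8, 1962.

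A. Roth and M. Sotomayor. *Two-Sided Matching*. Cambridge University Press, 1990.

H. Xu. Counting stable matchings: One-sided entropy and sharp stable-pair bounds. arXiv:2612.30765, 2026.

## A Missing proofs

**Proof of Proposition 1.** Let $\mu$ be stable for $T$, and let $\nu$ be stable for $T$ or for $T-t$. Their symmetric difference consists of alternating cycles and paths. The ends of the paths are the persons matched by exactly one of $\mu$ and $\nu$.

Suppose that one of these paths, with edges $e_1,e_2,\dots$, does not contain a deleted woman. Its first vertex is unmatched in the matching that lacks $e_1$. Since $e_1$ does not block that matching, $e_2$ exists and their common vertex prefers $e_2$ to $e_1$. Since $e_2$ does not block the other matching, $e_3$ exists and is preferred to $e_2$ by their common vertex. This continues forever, a contradiction.

So two stable matchings for $T$ match the same persons. If $\nu$ is stable for $T-t$, there is at most one path, and it starts at $t$ with an edge of $\mu$. If its other end is a woman, it has even length, and she is matched only by $\nu$. Hence $f(T)-t\subseteq f(T-t)$ and $|f(T-t)|\le|f(T)|$. Deleting women one at a time gives both properties of a selection rule. ∎

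**Proof of Lemma 2.** (1) We have $f(T)\subseteq f(U)$ and $|f(U)|\le|f(T)|$.

(2) Substitutability gives $f(T\cup U)\subseteq f(T)\cup U\subseteq T\cup U$. Apply part 1.

(3) If $f(T)=X$, then $f(X+t)=X$ for all $t\in T$ by part 1. Conversely, $f(T)\setminus X\subseteq T\cap W_f(X)$ by substitutability. If this intersection is empty, then $f(T)\subseteq X\subseteq T$, and $f(T)=f(X)=X$.

(4) Substitutability gives $Y\setminus X\subseteq W_f(X)$. Let $t\in W_f(Y)$. By part 3, $t\notin X\cup Y$. By part 2, $t\in f(Y+t)=f((X\cup Y)+t)$, so $t\in f(X+t)$. ∎

**Proof of Lemma 4.** (1) If $g(X\cup Y)=Y$, then $\overline Y\subseteq\overline X$ by Lemma 2(4). Conversely, $Y\subseteq\overline X$ gives $f(X\cup Y)=X$, and hence $X\setminus Y\subseteq W_f(Y)$. As $Y$ is stable, $X$ is disjoint from $V(Y)$. So $g(X\cup Y)=Y$.

(2) Put $J=g(X\cup Y)$ and $M=f(X\cup Y)$. A member of $J\cap M$ outside $X$ would lie in $W_f(X)\cap W_g(X)$, and likewise for $Y$. So $J\cap M\subseteq X\cap Y$, and

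$$|J|+|M|\le|X\cup Y|+|X\cap Y|=|X|+|Y|.$$

Size monotonicity gives $|J|,|M|\ge\max(|X|,|Y|)$. Thus all four sets have the same size, and $J\cap M=X\cap Y$.

Since $g(X\cup J)=g(Y\cup J)=J$, Lemma 2(4) gives $\overline J\subseteq\overline X\cap\overline Y$. Every member of $J$ lies in $f(\overline X)$ or $f(\overline Y)$, and therefore in $f(\overline J)$. Also $|f(\overline J)|\le|f(\overline X)|=|J|$. So $f(\overline J)=J$, as required.

For the PhD algorithm, let $U=f(T)$ be the current selection, and let $Q$ be the union of all selections so far, including $U$. We have $g(Q)=g(U)$ throughout. Indeed, the next selection $U'$ contains $g(U)$ by substitutability, so $g(Q\cup U')=g(g(U)\cup U')=g(U')$. At termination, $f(T)=g(Q)=U$ and $T\cup Q=S$. By Lemma 2(3), $U$ is a stable cohort.

Let $Y$ be any stable cohort. Initially $\overline Y\subseteq T$. While this holds, $U\cap\overline Y\subseteq f(\overline Y)=Y$, so $U$ is disjoint from $V(Y)$. Hence $g(U\cup Y)=Y$ and $U\cap Y\subseteq g(U)$. No member of $\overline Y$ is deleted, and the inclusion persists. At termination, $g(U\cup Y)=Y$ says that $U\preceq Y$. ∎

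**Proof of Lemma 5.** (1) Put $E=\mathrm{in}(D)$, so that $|E|=|D|$. Substitutability gives $X^D\subseteq f(\overline X\setminus D)$, and size monotonicity gives equality.

Each $x\in D$ equals $\mathrm{out}(t)$ for some $t\in E$, so $x\notin g(X\cup E)$. Since $|g(X\cup E)|\ge|X|$, we get $g(X\cup E)=X^D$. By Lemma 2(4), $V(X^D)\subseteq V(X)\setminus E$. Hence $X^D\subseteq\overline{X^D}\subseteq\overline X\setminus D$, and $f(\overline{X^D})=X^D$ by Lemma 2(1).

(2) Let $Y\succeq X$. Then $g(X\cup Y)=Y$, so $X$ is disjoint from $V(Y)$. Take $x\in X\setminus Y$. Since $\overline Y\subseteq\overline X-x$, we have $|f(\overline X-x)|\ge|Y|=|X|$, and $t=\mathrm{in}(x)$ is defined.

If $t$ were in $V(Y)$, substitutability would put it in $f(\overline Y)=Y$, which is impossible. So $t\notin V(Y)$, and $g((X\cup Y)+t)=Y$. It follows that $|g(X+t)|\le|X|$, so $\mathrm{out}(t)$ is defined. By substitutability, $\mathrm{out}(t)\notin Y$.

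Thus $\mathrm{out}\circ\mathrm{in}$ maps $X\setminus Y$ into itself. We record two consequences, valid for every $Y\succeq X$.

- (a) Each rotation at $X$ is contained in $Y$ or disjoint from $Y$. If $Y\ne X$, at least one is disjoint from $Y$.
- (b) If a union $D'$ of rotations at $X$ is disjoint from $Y$, then $X^{D'}\preceq Y$. Indeed, $X\cup\mathrm{in}(D')$ is disjoint from $V(Y)$, so $g(X^{D'}\cup Y)=Y$.

Together they prove part 2.

(3) The inclusion $X\cup Z(X^D)\subseteq Z(X)$ follows from part 1. For the converse, let $Y\succeq X$. By (a), $D'=D\cap Y$ is a union of rotations at $X$. We show that it is also a union of rotations at $Y$, using subscripts to indicate the cohort.

Take $x\in D'$, and put $t=\mathrm{in}_X(x)$ and $x'=\mathrm{out}_X(t)\in D'$. By substitutability, $x'\notin g((X\cup Y)+t)=g(Y+t)$. Since $x'\in Y$, this forces $t\in V(Y)$ and $\mathrm{out}_Y(t)=x'$. Then $t\in\overline Y-x\subseteq\overline X-x$, so $t\in f(\overline Y-x)$ and $\mathrm{in}_Y(x)=t$.

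By part 1, $Y'=Y^{D'}$ is stable and $Y'\succeq Y\succeq X$. Its new members lie in $V(Y)$, which is disjoint from $X$. So $Y'\cap D=\emptyset$, and (b) gives $Y'\succeq X^D$. Therefore $Y\subseteq X\cup Y'\subseteq X\cup Z(X^D)$. ∎

**Proof of Lemma 10.** Take an urn of $k$ distinct balls, of which $j$ are white and the rest black. An *exploration* maintains disjoint sets $I,O\subseteq S$, initially empty. The students in $g(S\setminus O)\setminus I$ are *pending*. While some student is pending and the urn is not empty, it takes the following step:

1. Pick a pending student, by a deterministic rule that may depend on the earlier draws.
2. Draw a uniform ball without replacement.
3. Put the student in $I$ if the ball is white, and in $O$ if it is black.

The exploration *finishes* if it reaches a state with no pending student. By substitutability, $I\subseteq g(S\setminus O)$ throughout. The number of pending students is thus $|g(S\setminus O)|-|I|$. It never increases, and it drops by one at each white ball.

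*The picking rule does not matter.* Suppose that the exploration finishes with $I=X$. Then $g(S\setminus O)=X$, so $X$ is $g$-feasible and $V(X)\subseteq O$. Each $t\in O$ was selected by $g$ from a superset of $X+t$, so $O=V(X)$.

Conversely, fix a $g$-feasible $X$. Assign distinct white balls to its members and distinct black balls to the members of $V(X)$. As long as $I\subseteq X$ and $O\subseteq V(X)$, every pending student lies in $\overline X$ by substitutability. So we can give each picked student her assigned ball until the exploration finishes. At that point $g(S\setminus O)=I\subseteq X\subseteq S\setminus O$, whence $I=X$.

The draw sequences that finish at $X$ thus correspond bijectively to these assignments, and all have length $|\overline X|$. The probability of finishing at $X$ is therefore the same for all picking rules. It equals $j!(k-j)!/k!$ when $|X|=j$ and $|\overline X|=k$. Hence $w(j,k)$ is the probability of finishing after exactly $k$ draws. Let $u(j,k)$ be the probability of not finishing.

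*The recurrence.* Clearly $w(0,0)+u(0,0)=1$. For $k\ge1$, the sum $w(j,k)+u(j,k)$ is the probability of not finishing within $k-1$ draws. Always pick the first pending student in a fixed order, and generate a random ordering of the balls in advance. Conditioning on the colour of the last ball gives (3).

*Monotonicity in $j$.* Let $1\le j\le k$. Take $j-1$ white balls, $k-j$ black balls and one marked ball, in random order. Run 1 treats the marked ball as white and always picks the first pending student. Run 2 uses the same order of balls and treats the marked ball as black. It copies the picks of Run 1 until Run 1 finishes, and afterwards picks the first pending student.

We check that the copying is possible. The runs agree until the marked ball is drawn, say for student $x$. From then until Run 1 finishes, their states have the form $(I+x,O)$ and $(I,O+x)$. By substitutability, everyone pending in Run 1 is pending in Run 2. By size monotonicity, Run 2 has at most one more pending student. In particular, Run 1 finishes whenever Run 2 does, and

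$$\delta:=u(j-1,k)-u(j,k)=\mathbb P(\text{Run 1 finishes and Run 2 does not})\ge0.$$

*Monotonicity in $k$.* On the last event, Run 2 ends with exactly one pending student, because the number of pending students never increases. Now add one white ball, so that Run 2 has $k+1$ balls of which $j$ count as white. With probability $j/(k+1)$ the last ball is white, and given this, the types of the first $k$ balls are distributed as before. On the event above, the last ball then finishes Run 2. So $w(j,k+1)\ge j\delta/(k+1)$, and (3) gives

$$u(j,k+1)=u(j,k)+\frac{j\delta}{k+1}-w(j,k+1)\le u(j,k).$$

For $j=0$, (3) gives $u(0,k+1)\le u(0,k)$ directly. ∎

## B Multi-sided markets

Given a matching, call a person an *anchor* if she is matched or belongs to the first or last side. A *blocking path* is a sequence of at least two persons from successive sides, in which neighbours form blocking pairs and all inner persons are unmatched.

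**Fact 14.** *A matching is stable if and only if no blocking path joins two anchors.*

*Proof.* Such a path extends to a blocking tuple along the matched tuples of its ends. Conversely, a blocking tuple contains a blocking pair, since it is not in the matching. Extend this pair within the tuple, in both directions, up to the nearest anchors. Every added pair contains an unmatched person, so it is a blocking pair. ∎

For $T\subseteq S_i$, let $\mathcal L(T)$ be the market $(S_1,\dots,S_{i-1},T)$ and $\mathcal R(T)$ the market $(T,S_{i+1},\dots,S_\ell)$.

**Lemma 15.** *The market $\mathcal L(T)$ has stable matchings, and they all match the same subset $f(T)$ of $T$. The map $f$ is a selection rule. With complete lists, it has capacity $\min_{j<i}|S_j|$.*

*Proof.* We use the vertex splitting of Fleiner [2014]. Create a man $v^+$ for each $v\in S_1\cup\dots\cup S_{i-1}$, and a woman $v^-$ for each $v\in S_2\cup\dots\cup S_{i-1}\cup T$. Each mutually acceptable consecutive pair $(v,v')$ gives an *ordinary* edge between $v^+$ and $v'^-$, ranked as in the original market.

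For $v\in S_2\cup\dots\cup S_{i-1}$, add two edges $\alpha_v,\beta_v$ between $v^+$ and $v^-$. The woman $v^-$ ranks $\alpha_v$ first and $\beta_v$ last. The man $v^+$ ranks $\beta_v$ first and $\alpha_v$ last. We show that the stable matchings of $\mathcal L(T)$ are exactly those formed by the ordinary edges of stable matchings of this graph.

Take a stable matching of the graph. Both copies of a split person $v$ are matched, since otherwise $\alpha_v$ or $\beta_v$ blocks. So the ordinary edges form complete tuples. Suppose that a blocking path $v_0,\dots,v_p$ joins two anchors. Then $v_0^+$ prefers the edge to $v_1^-$. If $v_1$ is an inner person, she must hold $\alpha_{v_1}$, or this edge would block. Then $v_1^+$ prefers the edge to $v_2^-$, and so on. The last edge of the path blocks, a contradiction.

Conversely, take a stable matching of $\mathcal L(T)$. Give an unmatched split person $v$ the edge $\alpha_v$ if a blocking path leads from an anchor on an earlier side to $v$, and $\beta_v$ otherwise. No added edge blocks, because each is the last choice of a matched endpoint. Suppose that the ordinary edge of a pair $(v,v')$ blocks. Then $(v,v')$ is a blocking pair, $v$ is an anchor or holds $\alpha_v$, and $v'$ is an anchor or holds $\beta_{v'}$. So a blocking path leads from an anchor to $v'$. This rules out $\beta_{v'}$, and the path joins two anchors, a contradiction.

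Existence and the properties of $f$ now follow from the two-sided case and Proposition 1. With complete lists, a stable matching exhausts some side, since one unmatched person from each side would form a blocking tuple. This gives the capacity. ∎

**Proof of Theorem 13.** Define $f$ by Lemma 15, and define $g$ symmetrically from $\mathcal R$. Let $\mu$ be a matching with cohort $X\subseteq S_i$, and let $\mu_{\mathcal L}$ and $\mu_{\mathcal R}$ be its two halves.

A blocking path between anchors either lies in one half and avoids $S_i\setminus X$, or has an inner person $t\in S_i\setminus X$. By Fact 14, $\mu$ is therefore stable if and only if both of the following hold:

- $\mu_{\mathcal L}$ is stable on $\mathcal L(X)$, and $\mu_{\mathcal R}$ is stable on $\mathcal R(X)$.
- For each $t\in S_i\setminus X$, $\mu_{\mathcal L}$ is stable on $\mathcal L(X+t)$ or $\mu_{\mathcal R}$ is stable on $\mathcal R(X+t)$.

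Deleting unmatched members of $S_i$ preserves the stability of either half. The proof of Proposition 3 now applies, and shows that the stable cohorts of $S_i$ are those of the pair $(f,g)$.

The rule $g$ depends only on $P_i,\dots,P_{\ell-1}$. Conditionally on these, the law of $f$ is invariant under permutations of $S_i$. Under the additional assumptions of the theorem, both rules have capacity $n$. These are the only properties used in the proofs of Theorems 7, 8 and 11 and Corollary 9. ∎
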